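# Memory Depth and the Speed of Random Walks on Undirected Hypergraphs: A Flow-Based Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** An undirected $m$-uniform hypergraph carries a discrete-time random walk for every memory depth from $1$ to $m-1$, the first being the walk on its projected graph. We ask whether a longer memory makes the walk slower. Slowness is measured by the sum of the autocovariances of a node observable beyond the memory window. On every finite, tightly connected hypergraph, full memory multiplies this sum by at least $\binom m2$, and a normalized average over the depths is nondecreasing. Both statements are sharp. The sum itself is nondecreasing up to depth four. At every larger depth this can fail, by a worst-case factor that grows linearly with the depth. The best constant comparing any two depths is given by a semidefinite program on a single hyperedge.

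## I. Introduction

Random walks are used to sample and rank the nodes of a network, and their usefulness depends on how quickly they decorrelate. Cui, Wang, Jardón-Kojakhmetov, Johansson and Cao [1] studied a walk on hypergraphs in which the last $m-1$ visited nodes form the tail of the next hyperedge. On an example, they observed that this walk is trapped although the walk on the projected graph mixes. These two walks are the ends of a family, since the walker may remember any number of nodes from $1$ to $m-1$. All members of the family have the same stationary node distribution and the same traffic between pairs of nodes.

Earlier work does not say how their speeds are ordered. For *general second-order chains*, memory can either slow or accelerate diffusion, as shown by spectral estimates on data [2] and by perturbation analysis [3]. Recent bounds on marginal convergence [4] treat one chain at a time. For *reversible chains*, projection cannot increase the relaxation time (see, e.g., [5, eq. (7)]), and the reversible walks on the levels of a simplicial complex have a well-developed spectral theory [6]. However, the walk of [1] always discards its oldest node, so its chain of histories is in general not reversible.

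Here we ask: *on an undirected hypergraph, does more memory always slow the walk?* To our knowledge, this question has not been considered. Let $\rho_k$ be the sum of the autocovariances of a node observable at lags $t\ge k$, for the walk that remembers $k-1$ nodes. Our method extracts a flow from the walk with the longest memory. This one flow bounds every $\rho_k$, and the bounds telescope.

**We obtain three results for finite, tightly connected hypergraphs:**

1. The ratio $(\rho_2+\dots+\rho_k)/\binom{k+1}3$ is nondecreasing in $k$, and $\rho_m\ge\binom m2\rho_2$. Complete hypergraphs give equality.
2. For $j<m$, the best constant in $\rho_j\le C\rho_m$ is determined by an explicit semidefinite program. It is approached by unweighted hypergraphs whose walks are all primitive.
3. The inequality $\rho_j\le\rho_{j+1}$ holds universally if and only if $j\le4$. The supremum of $\rho_j/\rho_{j+1}$ lies between $(j-1)/18$ and $(j-1)/3$.

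As an application, on any locally finite simple $m$-uniform hypergraph, the expected number of returns of the walk with full memory is at least $\binom m2$ times that of the projected walk.

**Notation:** We write $[m]=\{1,\dots,m\}$. A *tuple* $I=(I_1,\dots,I_d)$ of indices always has distinct entries. For random variables, $\langle F,F'\rangle=\mathbb E[FF']$, and $\|\cdot\|$ is the associated norm.

## II. Preliminaries on Hypergraphs and Walks with Memory

This section defines the walks and the quantity used to compare them.

### A. Undirected Hypergraphs and Their Projections

An *undirected $m$-uniform hypergraph* on a finite node set $\mathcal V$ is a nonnegative supersymmetric tensor $A$ of order $m$. It is *simple* if all hyperedges have $m$ distinct nodes and equal weight. It is *tightly connected* if any two hyperedges are joined by a sequence of hyperedges in which consecutive ones share $m-1$ nodes, counted with multiplicity.

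We normalize the entries of $A$ to sum to one. Then $A$ is the law of an exchangeable vector $(V_1,\dots,V_m)$. Let $E_l$ denote conditional expectation given $V_1,\dots,V_l$.

The *projection* $A^{(k)}$ is the law of $(V_1,\dots,V_k)$. It inherits tight connectivity. The projected graph is $A^{(2)}$: each hyperedge is replaced by a clique, and the weights are added.

### B. The Walk of Order $k$

**Definition 1.** Let $2\le k\le m$ and $d=k-1$. The *walk of order $k$*, or of *memory depth $d$*, is the stationary process $(X_t)$ in which any $k$ consecutive nodes have law $A^{(k)}$, and the next node depends on the past only through the last $d$ nodes.

This is the walk of [1, Sec. IV] on $A^{(k)}$. A *history* is a sequence of $d$ nodes of positive probability, listed oldest first. Let $T=T_k$ be the transition operator on functions of histories. It is the transposed unfolding of the paired transition tensor of [1], restricted to these histories. We call the walk *U-primitive* if $T$ is primitive.

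For a function $F$ of histories, put $F_I=F(V_{I_1},\dots,V_{I_d})$. We identify $F$ with $F_{(1,\dots,d)}$ and set
$$\Delta F=F_{(2,\dots,k)}-F_{(1,\dots,d)}.$$
By stationarity,
$$E_d\Delta F=-(1-T)F,\qquad \langle\Delta F,\Delta F'\rangle=\langle F,(1-T)F'\rangle+\langle(1-T)F,F'\rangle. \tag{1}$$

### C. The Tail Covariance

An *observable* is a function $g:\mathcal V\to\mathbb R$ with $\mathbb E g(V_1)=0$. Write $g_a=g(V_a)$, $c_0=\|g_1\|^2$ and $c_1=\langle g_1,g_2\rangle$.

**Definition 2.** The *tail covariance* of the walk of order $k$ is
$$\rho_k=\sum_{t\ge k}\mathbb E[g(X_0)g(X_t)],$$
summed in the sense of Cesàro if the walk is periodic.

The covariances at lags $1,\dots,k-1$ all equal $c_1$. The asymptotic variance is therefore
$$\sigma_k^2:=\lim_{N\to\infty}\frac1N\operatorname{Var}\sum_{t=1}^Ng(X_t)=c_0+2(k-1)c_1+2\rho_k. \tag{2}$$
The first two terms can be read off the projected graph, and their sum is at most $(2k-1)c_0$ in absolute value. Slow decorrelation thus shows up in $\rho_k$.

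**Lemma 1 (Poisson equation).** *Let $A$ be tightly connected, and put $G=E_dg_k$. Then $(1-T)H=G$ has a solution, and every solution satisfies*
$$\rho_k=\langle G,H\rangle=\tfrac12\|\Delta H\|^2. \tag{3}$$

*Proof.* The function $G$ is symmetric in its arguments and has mean zero. Suppose that $\psi$ is fixed by $T$ or by its adjoint $T^*$. Then $\Delta\psi=0$ by (1). Hence $\psi(v_1,\dots,v_d)$ is unchanged by cyclic rotations of an ordered hyperedge $(v_1,\dots,v_k)$ of $A^{(k)}$.

Every ordering of $[k]$ is a rotation of exactly one ordering with a prescribed last entry. Consequently, the symmetrization $\bar\psi$ of $\psi$ takes the same value on any $d$ nodes of a given hyperedge. By tight connectivity it is constant, so $\langle\psi,G\rangle=\langle\bar\psi,G\rangle=0$. Thus $G$ lies in the range of $1-T$.

Given $X_1,\dots,X_d$, the node $X_0$ is independent of the future, and $g(X_0)$ has conditional mean $G(X_1,\dots,X_d)$. Therefore
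$$\mathbb E[g(X_0)g(X_t)]=\langle G,T^{t-k}G\rangle,\qquad t\ge k. \tag{4}$$
The partial sums are $\langle G,H-T^NH\rangle$. The Cesàro limit of $T^NH$ is fixed by $T$, so it is orthogonal to $G$. This proves the first equality in (3). The second follows from (1). ∎

The next lemma is a standard autoregressive computation.

**Lemma 2 (Linear case).** *If $G=\alpha(g_1+\dots+g_d)$ for some $\alpha$, and $c_1<c_0$, then*
$$\rho_k=\binom k2\frac{c_1^2}{c_0-c_1}.$$

*Proof.* Pairing $G$ with $g_1$ gives $c_1(1-d\alpha)=\alpha(c_0-c_1)$. Also,
$$(1-T)\sum_{a\le d}a\,g_a=(1-d\alpha)\sum_{a\le d}g_a.$$
So $H=\frac{c_1}{c_0-c_1}\sum_{a\le d}a\,g_a$ solves the Poisson equation. Now evaluate $\langle G,H\rangle=\langle g_k,H\rangle$. ∎

## III. A Monotonicity Law for the Memory Depth

Throughout this section, $A$ is tightly connected and $g$ is fixed.

### A. Flows

**Definition 3.** A *flow* is a family $w_a=w\big(V_a;(V_b)_{b\ne a}\big)$, $a\in[m]$, where $w$ is symmetric in its last $m-1$ arguments, such that
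$$w_1+\dots+w_m=0,\qquad E_{m-1}(mw_m+g_m)=0.$$
Its *visible energies* are $s_l=\frac12\|E_l(w_1-w_2)\|^2$ for $2\le l\le m$. We set $s_1=0$.

Exchangeability and the zero sum give
$$\langle w_a,w_b\rangle=s_m\left(\delta_{ab}-1/m\right). \tag{5}$$

**Lemma 3 (Existence).** *There is a flow with $\binom m2s_m\le\rho_m$.*

*Proof.* Let $H$ solve the Poisson equation of order $m$. Define $mw_m$ as the average of $\Delta H$ over all permutations of $V_1,\dots,V_{m-1}$, and define the other $w_a$ by symmetry.

Then $\sum_aw_a$ is the average of $\Delta H$ over all permutations of $V_1,\dots,V_m$, which is zero. Since $E_{m-1}\Delta H=-G$ is symmetric, $E_{m-1}(mw_m)=-G=-E_{m-1}g_m$. Finally, by (5), convexity and (3),
$$m(m-1)s_m=\|mw_m\|^2\le\|\Delta H\|^2=2\rho_m.\qquad∎$$

**Lemma 4 (Telescoping bound).** *For every flow and every $2\le k\le m$,*
$$\rho_k\le\binom{k+1}3s_k-\binom k3s_{k-1}.$$

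*Proof.* Let $d$, $G$ and $H$ refer to order $k$. For $a>d$, the definition of a flow gives $E_dw_a=-G/m$. The zero sum then gives $E_d(w_1+\dots+w_d)=(m-d)G/m$. Hence
$$E_d(w_1+\dots+w_d-d\,w_k)=G. \tag{6}$$

Define
$$\xi_l=\sum_{a=1}^l\Big(a-\frac{l+1}2\Big)w_a,\qquad \eta=E_d\xi_d .$$
Let $\xi_d^+$ be $\xi_d$ with each $w_a$ replaced by $w_{a+1}$. Comparing coefficients,
$$\xi_k=\xi_d-\tfrac12(w_1+\dots+w_d-d\,w_k)=\xi_d^++\tfrac12(w_2+\dots+w_k-d\,w_1).$$
By (6) and exchangeability,
$$E_d\xi_k=\eta-\tfrac12G,\qquad \mathbb E[\xi_k\mid V_2,\dots,V_k]=(\eta+\tfrac12G)_{(2,\dots,k)}.$$
It follows that every function $F$ of histories satisfies
$$\langle\Delta F,\xi_k\rangle=\langle F,G\rangle. \tag{7}$$

The number $\langle G,w_a\rangle$ is the same for all $a\le d$, and the coefficients of $\xi_d$ sum to zero. Thus $\langle G,\eta\rangle=0$. This gives $\langle\Delta H,\eta\rangle=0$ and $\langle\xi_k,\eta\rangle=\|\eta\|^2$. By (3), (7) and the Cauchy–Schwarz inequality,
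$$\rho_k=\langle\Delta H,E_k\xi_k-\eta\rangle\le\sqrt{2\rho_k}\,\|E_k\xi_k-\eta\|.$$
Therefore
$$\rho_k\le2\|E_k\xi_k-\eta\|^2=2\|E_k\xi_k\|^2-2\|E_d\xi_d\|^2 .$$
Finally, $E_lw_1,\dots,E_lw_l$ are exchangeable, and the coefficients of $\xi_l$ sum to zero. So
$$\|E_l\xi_l\|^2=s_l\sum_{a=1}^l\Big(a-\frac{l+1}2\Big)^2=\frac12\binom{l+1}3s_l.\qquad∎$$

### B. Comparison of Memory Depths

**Theorem 1 (Monotonicity law).** *Let $A$ be a finite, tightly connected, undirected $m$-uniform hypergraph, and let $g$ be an observable.*

1. ***Averaged monotonicity:*** *For $2\le k\le l\le m$,*
$$\frac{\rho_2+\dots+\rho_k}{\binom{k+1}3}\le\frac{\rho_l}{\binom l2}. \tag{8}$$
*The left side is nondecreasing in $k$.*
2. ***Projected graph:*** $\rho_m\ge\binom m2\rho_2$.
3. ***Small depths:*** *Whenever the orders involved are at most $m$,*
$$\rho_3\ge3\rho_2,\qquad\rho_4\ge\tfrac32(\rho_2+\rho_3),\qquad\rho_5\ge\rho_2+\rho_3+\rho_4 .$$
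4. ***Sharpness:*** *On a complete simple hypergraph, (8) is an equality for all $k$, $l$ and $g$.*

*Proof.* Replacing $A$ by $A^{(l)}$, we may assume $l=m$. Take the flow of Lemma 3 and sum the bounds of Lemma 4. Since $s_k\le s_m$,
$$\rho_2+\dots+\rho_k\le\binom{k+1}3s_k\le\binom{k+1}3\frac{\rho_m}{\binom m2}.$$
This is (8). Because $\binom{k+2}3=\binom{k+1}3+\binom{k+1}2$, the left side at $k+1$ is a convex combination of its value at $k$ and of $\rho_{k+1}/\binom{k+1}2$. It is therefore nondecreasing.

Statements 2 and 3 are the cases $k=2$ and $k=l-1$ of (8). On the complete hypergraph with $n\ge m$ nodes, $G=-(g_1+\dots+g_d)/(n-d)$. By Lemma 2, $\rho_k/\binom k2$ is then independent of $k$. ∎

**Remark 1.** Lemma 3 is close in spirit to the information bound of Greenwood, McKeague and Wefelmeyer for deterministic-sweep Gibbs samplers [7]. The use of flows, and of test functions below, follows the Thomson and Dirichlet principles; see [8] for nonreversible chains. The additional ingredient here is the subtracted term in Lemma 4, which links consecutive depths.

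## IV. Best Constants and Loss of Monotonicity

Theorem 1 gives $\rho_j\le\frac{j-1}3\rho_{j+1}$, which implies monotonicity only for $j\le4$. We now show that this threshold is exact. In this section we fix $2\le j<m$.

### A. A Problem on One Hyperedge

**Definition 4.** Let $d=j-1$. A *design* consists of vectors $u_a$, $a\in[m]$, and $h_I$, indexed by the $d$-tuples in $[m]$, in a Euclidean space. Their inner products must be invariant under permutations of $[m]$. With $\Delta h=h_{(2,\dots,j)}-h_{(1,\dots,d)}$, we further require:

- (D1) The $u_a$ are orthonormal.
- (D2) $\langle h_I,u_a\rangle=0$ for $a\notin I$, and $\sum_a\langle h_I,u_a\rangle=1$.
- (D3) $\langle\Delta h,h_I\rangle$ is the same for all orderings $I$ of $[d]$.

Let $\Gamma_{j,m}$ be the supremum of $2/\|\Delta h\|^2$ over all designs.

The constraints and $\|\Delta h\|^2$ are linear in the Gram matrix. Hence $2/\Gamma_{j,m}$ is the value of a finite semidefinite program.

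By (D2), the inner product of $\Delta h$ with $\sum_{a\le j}(a-\frac{j+1}2)u_a$ equals one. The Cauchy–Schwarz inequality then gives
$$\Gamma_{j,m}\le\binom{j+1}3. \tag{9}$$

### B. From Labelled Models to Simple Hypergraphs

To turn a design into a hypergraph, we first allow groups of nodes to carry information that their members do not carry individually.

**Definition 5.** A *labelled model* is a family of random vectors $\Lambda_I$, indexed by the tuples in $[m]$ of lengths $1,\dots,m-1$, whose joint law is invariant under permutations of $[m]$. The *history at $I$* is the array of labels of all tuples drawn from $I$, indexed by their positions in $I$. An observable is a centered, square-integrable function $g_a=g(\Lambda_{(a)})$.

The histories at $(1,\dots,k-1)$ and $(2,\dots,k)$ define a stationary Markov chain, with operator $T_k$. The symbols $F_I$, $\Delta F$, $G$, $c_0$ and $c_1$ keep their meaning, and (1) still holds.

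We call the model *regular* if every $T_k$ has spectral radius less than one on the mean-zero functions in $L^2$. In that case we define $\rho_k$ by (3).

**Lemma 5 (Realization).** *The numbers $c_0,c_1,\rho_2,\dots,\rho_m$ of a regular labelled model can be approximated simultaneously, to any accuracy, by those of a finite simple $m$-uniform hypergraph whose walks of all orders are U-primitive.*

*Proof.* *Step 1: finitely many labels.* Fix an order $k$, and choose $t$ with $\|T^t\|\le\frac12$ on mean-zero functions. For a complex mean-zero unit vector $F$ and a complex number $z$ with $|z|=1$,
$$\tfrac12\le\|F-(zT)^tF\|\le t\|F-zTF\|\le t\sqrt{2-2\operatorname{Re}\langle F,zTF\rangle}.$$
Hence
$$|\langle F,TF\rangle|\le1-\frac1{8t^2}. \tag{10}$$

Replace each label by its cell in a finite partition, using the same partition for tuples of the same length. Replace $g$ by its conditional mean on each cell. Refine the partitions along a sequence that generates the Borel sets.

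The resulting transition operators are $P_iTP_i$, where the conditional expectations $P_i$ converge strongly to the identity. These operators inherit (10), so the finite chains are primitive. Moreover, the inverses $(1-P_iTP_i)^{-1}$ on mean-zero functions have norm at most $8t^2$. They therefore converge strongly to $(1-T)^{-1}$. The functions $G$ converge in $L^2$, so $c_0$, $c_1$ and all $\rho_k$ converge.

We may thus assume that the labels take finitely many values and that all the chains are primitive. By continuity, we may also make the probabilities rational, keeping their symmetry and support and recentering $g$. Write the probability of a full array $\lambda$ as $N(\lambda)/Q$, with integers $N(\lambda)$ and $Q$. Take $Q$ large enough to encode the labels in $\mathbb Z_Q$.

*Step 2: storing labels in nodes.* We use additive secret sharing, a standard variant of the idea in [9]. Choose $t_0\ge2m$ such that all $t_0$-step transition probabilities of all the label chains are positive.

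A node is a pair $(r,\tau)$. Here $r\in[t_0+m]$ is its *role*, and $\tau$ is a table assigning an element of $\mathbb Z_Q$ to each tuple of at most $m$ roles. For nodes $v_i=(r_i,\tau_i)$ with distinct roles, give $(v_1,\dots,v_l)$ the label
$$\sum_{i=1}^l\tau_i(r_1,\dots,r_l)\in\mathbb Z_Q .$$
This labelling has the following property.

(∗) Among nodes with distinct roles, fix some and choose the tables of the others independently and uniformly. Then the labels of all tuples that contain an unfixed node are independent and uniform.

Indeed, each such tuple uses a random table entry that no other tuple uses.

Now list $m$ nodes with distinct roles in increasing order of role, and let $\lambda$ be the array of labels of their shorter tuples. Declare them a hyperedge if the label of the full $m$-tuple lies in $\{1,\dots,N(\lambda)\}$. Discard isolated nodes. The observable at a node is $g$ evaluated at its own label.

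Fix $l<m$ nodes with distinct roles. By (∗) and the symmetry of $N$, the number of ordered hyperedges that extend them and have a given compatible array $\lambda$ is $N(\lambda)$ times a constant depending only on $l$. So the labels of the histories of each walk follow the corresponding label chain exactly, with the same stationary law. The values of $c_0$, $c_1$ and $\rho_k$ are therefore preserved.

*Step 3: primitivity.* Take two histories of order $k$ with disjoint roles. Insert between them $t_0-k+1$ nodes with distinct unused roles. No window of $k$ consecutive nodes then meets both histories.

Choose a $t_0$-step path of the label chain between the labels of the two histories. Extend each step to an array of positive probability on the corresponding window. These arrays agree on overlaps. By (∗), the tables of the inserted nodes can be chosen to realize all of them. If $k=m$, we also give each window, listed by increasing role, the label $1$.

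This produces a path of the hypergraph walk. Any two histories can be joined through a third one with disjoint roles, in exactly $2t_0$ steps. Hence the walk is U-primitive. ∎

U-primitivity at order $m$ implies that the hypergraph is tightly connected.

### C. The Best Constant

**Theorem 2 (Best constant).** *Let $2\le j<m$ and $C_{j,m}=\Gamma_{j,m}/\binom m2$.*

1. ***Upper bound:*** *Every observable on a finite, tightly connected, undirected $m$-uniform hypergraph satisfies $\rho_j\le C_{j,m}\,\rho_m$.*
2. ***Optimality:*** *For every $C<C_{j,m}$, there are a finite simple $m$-uniform hypergraph, with U-primitive walks of all orders, and an observable such that $\rho_j>C\rho_m$ and $\sigma_j^2>C\sigma_m^2$.*

*Proof.* Write $d=j-1$.

*Upper bound.* Assume $\rho_j>0$. Let $H$ solve the Poisson equation of order $j$, and take the flow of Lemma 3. By (6),
$$\langle H,w_1+\dots+w_d-d\,w_j\rangle=\rho_j. \tag{11}$$
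In particular, $s_m>0$. Adjoin a unit vector $\chi$ orthogonal to all these random variables, and set
$$u_a=\frac{w_a}{\sqrt{s_m}}+\frac{\chi}{\sqrt m},\qquad h_I=\frac{\sqrt{s_m}\,H_I-\sqrt m\,\langle H,w_j\rangle\chi}{\rho_j}.$$

Condition (D1) follows from (5). We have $\langle h_I,u_a\rangle=(\langle H_I,w_a\rangle-\langle H,w_j\rangle)/\rho_j$, so (D2) follows from exchangeability and (11). Condition (D3) holds because $\langle\Delta H,H_I\rangle=-\langle G,H_I\rangle$ for every ordering $I$ of $[d]$, and $G$ is symmetric.

By (3), $\|\Delta h\|^2=2s_m/\rho_j$. Thus $\rho_j\le\Gamma_{j,m}s_m\le C_{j,m}\rho_m$.

*Optimality.* Take any design, and realize its vectors as centered jointly Gaussian variables. Let $\theta$, $\nu_a$ and $\zeta_I$ be standard Gaussian variables, independent of each other and of the design. For $\varepsilon>0$, put
$$x_a=\theta+\varepsilon u_a,\qquad y_a=x_a+\nu_a,\qquad f_I=\theta+\varepsilon h_I+\varepsilon^2\zeta_I .$$
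Define a labelled model as follows:

- each singleton $(a)$ carries $y_a$;
- each $d$-tuple $I$ carries $f_I$;
- each $j$-tuple $I$ carries $(x_{I_1},\dots,x_{I_j})$.

If $d=1$, singletons carry both of their labels. All other labels are constant. The observable is $g_a=y_a$, so $c_0=2+\varepsilon^2$ and $c_1=1$.

*(a) Regularity.* The variables $x_a$, $y_a$, $f_I$ are linearly independent. At each step of the chain of order $k$, the variables that involve the new index therefore have a nondegenerate conditional Gaussian law. After $k-1$ steps, all variables of the history have been replaced. So the canonical correlations between the histories at times $0$ and $k-1$ are less than one.

For jointly Gaussian vectors, the maximal correlation of square-integrable functions equals the largest canonical correlation [10]. Hence $\|T_k^{k-1}\|<1$ on mean-zero functions, and the model is regular.

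*(b) Order $m$.* By (D1) and (D2), the variables $Z_I=h_I-\sum_{a\in I}\langle h_I,u_a\rangle u_a$ are independent of all the $u_a$, and
$$f_I=\sum_{a\in I}\langle h_I,u_a\rangle x_a+\varepsilon(Z_I+\varepsilon\zeta_I).$$
A history of length $m-1\ge j$ is thus equivalent to the restrictions of three independent families: $(x_a)$, $(\nu_a)$ and $(Z_I+\varepsilon\zeta_I)$.

It follows that $G=\mathbb E[x_m\mid x_1,\dots,x_{m-1}]$, which is a multiple of $x_1+\dots+x_{m-1}$. Also, $T_m$ acts on functions of the $x_a$ as if the other labels were absent. The $x_a$ have variance $1+\varepsilon^2$ and pairwise covariance $1$. The computation of Lemma 2, applied to them, gives
$$\rho_m=\binom m2\varepsilon^{-2}. \tag{12}$$

*(c) A nearly harmonic function at order $j$.* From now on, $T$, $G$ and $H$ refer to order $j$. Let $f=f_{(1,\dots,d)}$. Then
$$\langle f,G\rangle=\langle f,y_j\rangle=1,\qquad \|\Delta f\|=\varepsilon\|\Delta h\|+O(\varepsilon^2).$$
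We claim that $\|(1-T)f\|=o(\varepsilon)$ as $\varepsilon\to0$.

Let $\mathcal R$ be the span of all $h_I-h_{I'}$ and $\zeta_I$, where $I$ and $I'$ are orderings of $[d]$. This space does not depend on $\varepsilon$. The variables of the history lie in
$$\mathcal R+\operatorname{span}(f,y_1,\dots,y_d).$$
The last $d+1$ vectors converge to $\theta,\theta+\nu_1,\dots,\theta+\nu_d$, which are linearly independent modulo $\mathcal R$. So the orthogonal projections onto these spaces converge to the projection onto $\mathcal R+\operatorname{span}(\theta,\nu_1,\dots,\nu_d)$.

By (D3), the limiting projection annihilates $\Delta h$. Gaussian conditional expectations are linear projections, so the conditional mean of $\Delta h$ given the history tends to zero in $L^2$. The claim now follows from (1).

*(d) The lower bound at order $j$.* Let $J$ be the operator that reverses histories. Exchangeability gives $T^*=JTJ$ and $JG=G$. Hence $\langle(1-T)f,JH\rangle=\langle f,G\rangle=1$, and (1) yields
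$$\langle\Delta f,\Delta H\rangle=2+\langle(1-T)f,H-JH\rangle. \tag{13}$$

We next show that $\|H-JH\|\le K\|\Delta H\|$, with $K$ depending only on $j$. Call $I\to I'$ a *move* if $I'$ is obtained by deleting the first entry of $I$ and appending an index outside $I$. Every move satisfies $\|H_{I'}-H_I\|=\|\Delta H\|$.

Since $d+2\le m$, we may work inside $[d+2]$ and complete each $d$-tuple to an ordering of this set. Rotating the ordering performs a move. Exchanging its last two entries leaves the $d$-tuple unchanged. These two operations generate all permutations. So some fixed number $K$ of moves reverses $(1,\dots,d)$, and the triangle inequality gives the bound.

Now (13) implies $2\le\big(\|\Delta f\|+K\|(1-T)f\|\big)\|\Delta H\|$. By (3) and (c),
$$\rho_j\ge\Big(\frac{2}{\|\Delta h\|^2}-o(1)\Big)\varepsilon^{-2}. \tag{14}$$

Choose a design with $2/\|\Delta h\|^2>C\binom m2$. For small $\varepsilon$, (12) and (14) give $\rho_j>C\rho_m$. The terms of (2) involving $c_0$ and $c_1$ stay bounded, so also $\sigma_j^2>C\sigma_m^2$. Lemma 5 transfers both strict inequalities to a simple hypergraph. ∎

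### D. Two Explicit Designs

**Theorem 3 (Threshold and growth).** *For $2\le j<m$,*
$$\max\left\{(j-1)^2,\ \frac{\binom{j+1}3}{4(m-j)+2}\right\}\le\Gamma_{j,m}\le\binom{j+1}3. \tag{15}$$
*In particular:*

1. ***Exact values:*** $C_{2,m}=1/\binom m2$ *and* $C_{3,m}=4/\binom m2$.
2. ***Threshold:*** $C_{j,j+1}\le1$ *if and only if* $j\le4$.
3. ***Growth:*** $(j-1)/18\le C_{j,j+1}\le(j-1)/3$.

*Proof.* The upper bound is (9).

For the first lower bound, take $h_I=\frac1d\sum_{a\in I}u_a$, where $d=j-1$. This vector does not depend on the ordering of $I$, so it defines a design, and $\|\Delta h\|^2=2/d^2$.

For the second lower bound, we may assume $d\ge2$. We use a parabolic profile, which has small increments but violates (D3). We then cancel the violation with vectors attached to pairs. Set
$$q=m-d,\qquad L=d+2q,\qquad\gamma=\frac{2q(d-1)}{L-2},$$
$$p(a)=a(d+\gamma-a),\qquad\tilde a=a-\frac{d+1}2 .$$
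Then $1\le\gamma\le2q$, and
$$S:=\sum_{a=1}^dp(a)=\binom j3+\gamma\binom j2\ge\binom{j+1}3 .$$

*The parabolic part.* Let $U_I=\sum_{a=1}^dp(a)u_{I_a}$. For $a\le d$, the coefficient of $u_a$ in $\Delta U$ is $p(a-1)-p(a)=2\tilde a-\gamma$. So for every ordering $I$ of $[d]$,
$$\langle\Delta U,U_I\rangle=\sum_{a=1}^dp(a)\big(2\widetilde{I_a}-\gamma\big). \tag{16}$$

*The correction.* Consider vectors $(z_{ab})$ indexed by the unordered pairs in $[m]$, with row sums $r_a=\sum_{b\ne a}z_{ab}$. Let $W_{ab}$ be the orthogonal projection of the basis vector $\{a,b\}$ onto the subspace where all row sums vanish. If $\sum_ar_a=0$, the projection of $(z_{ab})$ has entries
$$z_{ab}-\frac{r_a+r_b}{m-2}. \tag{17}$$
Take this space orthogonal to the $u_a$, and define
$$B_I=\sum_{1\le a<b\le d}a(L-b)\,W_{I_aI_b}.$$
The coefficients in this sum that involve position $a$ add up to
$$(L-a)\binom a2+a\sum_{b=a+1}^d(L-b)=\frac{L-2}2\,p(a). \tag{18}$$

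We have $\Delta B=\sum z_{ab}W_{ab}$, where
$$z_{ab}=\tilde a+\tilde b-2q\quad(a<b\le d),\qquad z_{aj}=2q(a-1)\quad(a\le d),$$
and all other coefficients vanish. The row sums are $r_a=(L-2)\tilde a-q(d-1)$ for $a\le d$ and $r_j=qd(d-1)$, and the others are zero. They add up to zero, so (17) gives
$$\langle\Delta B,W_{ab}\rangle=-\frac q{m-2}\big(\tilde a+\tilde b+2q-2\big),\qquad a<b\le d .$$
Put $\kappa^2=\dfrac{4(m-2)}{q(L-2)}$. By (18), every ordering $I$ of $[d]$ satisfies
$$\kappa^2\langle\Delta B,B_I\rangle=-2\sum_{a=1}^dp(a)\big(\widetilde{I_a}+q-1\big). \tag{19}$$

*The design.* Let $h_I=(U_I+\kappa B_I)/S$. Invariance, (D1) and (D2) are immediate. Adding (16) and (19) gives
$$\langle\Delta h,h_I\rangle=-\frac{\gamma+2q-2}{S}$$
for every ordering $I$ of $[d]$, which is (D3). All the $h_I$ have the same norm, so $\|\Delta h\|^2=-2\langle\Delta h,h_{(1,\dots,d)}\rangle$. Therefore
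$$\frac2{\|\Delta h\|^2}=\frac S{\gamma+2q-2}\ge\frac{\binom{j+1}3}{4q-2}.$$
Since $4q-2=4(m-j)+2$, this proves (15).

For statement 1, note that $(j-1)^2=\binom{j+1}3$ when $j=2,3$. Statements 2 and 3 follow from $\binom{j+1}3/\binom{j+1}2=(j-1)/3$, together with $(j-1)^2>\binom{j+1}2$ for $j\ge5$. ∎

**Remark 2.** The first design suggests why memory can help. A history of depth $d$ knows the center of the hidden positions $x_a$ accurately, but not the individual positions. Successive displacements of the center are then nearly uncorrelated. One more remembered node reveals the positions and makes the displacements persistent. From depth five onward, this gain outweighs the cost of the longer window.

## V. Application: Returns and Mixing on Hypergraphs

We apply Theorem 1 to two familiar measures of speed, and then to a small example.

Consider a simple $m$-uniform hypergraph on a countable node set, with every node in finitely many hyperedges. Fix a nonisolated node $v$ and choose a hyperedge through it uniformly. Start the walk of order $k$ at $v$, followed by $k-2$ other nodes of this hyperedge, chosen and ordered uniformly. Let $R_k(v)\in[0,\infty]$ be the expected number of returns to $v$.

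**Corollary 1 (Returns).** *Inequality (8) holds with $R_k(v)$ in place of $\rho_k$. In particular,*
$$R_m(v)\ge\binom m2R_2(v).$$

*Proof.* It suffices to treat $l=m$, and we may assume $R_m(v)<\infty$. Regard $A$ as a $\sigma$-finite measure in which each node has finite mass. Take $g=\mathbf 1_{\{v\}}$, without centering. No return occurs before time $k$, so (4) gives
$$\rho_k:=\sum_{t\ge0}\langle G,T^tG\rangle=A^{(1)}(v)\,R_k(v).$$

Put $H_\delta=(1+\delta-T)^{-1}G$. Since $G\ge0$, the numbers $\langle G,H_\delta\rangle$ increase to $\rho_k$ as $\delta\downarrow0$. By (1),
$$\tfrac12\|\Delta H_\delta\|^2+\delta\|H_\delta\|^2=\langle G,H_\delta\rangle. \tag{20}$$
If $\rho_k<\infty$, then $\delta H_\delta\to0$, and $\Delta H_\delta$ has a weak limit point $\Psi$. It satisfies $E_d\Psi=-G$ and $\|\Psi\|^2\le2\rho_k$, and its average over all permutations is zero. These are the only properties of $\Delta H$ used in Lemma 3. Applied at order $m$, they provide the flow.

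For each $k\le m$, (7) and (20) now give $\langle G,H_\delta\rangle\le2\|\xi_k\|^2$. So $\rho_k<\infty$, and $\rho_k=\langle\Psi,\xi_k\rangle$ by (7). The proof of Lemma 4 goes through with $\Psi$ in place of $\Delta H$, and the bounds telescope as before. ∎

**Corollary 2 (Mixing).** *Let $A$ be finite, with a U-primitive walk of order $m$. Let $\mu\ne1$ be an eigenvalue of the walk on the projected graph. Then the total variation mixing time of the chain of histories, at threshold $1/4$, satisfies*
$$t_{\rm mix}\ge\frac12\binom m2\frac{\mu^2}{1-\mu}.$$

*Proof.* Let $g$ be an eigenfunction for $\mu$ with $c_0=1$. Then $\rho_2=\mu^2/(1-\mu)$. Let $\Pi$ denote averaging over the stationary law of the histories of order $m$.

The operator $T^{t_{\rm mix}}-\Pi$ has norm at most $1/2$ on $L^\infty$. So does its adjoint, because $T^*=JTJ$. By interpolation, its norm on $L^2$ is at most $1/2$. Since $\|G\|\le1$, equation (4) gives $\rho_m\le2t_{\rm mix}$. Now apply Theorem 1. ∎

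For an example with strict inequalities, let $\mathcal V=\{0,1\}$ and $m=4$, and let $A$ be uniform on the fifteen words other than $1111$. Take $g$ to be the centered indicator of node $0$.

In each walk, the visits to $0$ form a renewal process with mean gap $15/8$. The gap variances are $91/64$, $79/64$ and $71/64$ for $k=2,3,4$. Dividing them by the cube of the mean gap gives $\sigma_k^2$. With $c_0=56/225$ and $c_1=-4/225$, equation (2) yields
$$(\rho_2,\rho_3,\rho_4)=\tfrac1{3375}\,(4,\,16,\,44).$$
Theorem 1 requires $16\ge12$ and $44\ge30$.

In this example $\sigma_k^2$ itself decreases, because a longer window contains more of the negative covariances $c_1$. This is why the law is stated for $\rho_k$. Whenever $c_1\ge0$, Theorem 1 and (2) show that $\sigma_k^2$ is also nondecreasing up to depth four.

## VI. Conclusion

On a tightly connected undirected hypergraph, the tail covariance of the walk with full memory is at least $\binom m2$ times that of the projected walk. Additional memory always increases the tail covariance, in the weak sense, up to depth four, and an averaged form of this law holds at all depths. Beyond depth four, one more remembered node can reduce both the tail covariance and the asymptotic variance, by a factor proportional to the depth.

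We have not found a closed form for $\Gamma_{j,m}$ when $j\ge4$. The bounds (15) determine its order when $m-j$ is bounded, but leave a gap between orders $j^2$ and $j^3$ when $m\ge2j$. In particular, we do not know whether multiplying the depth by a large enough constant always slows the walk. Continuous-time walks and non-uniform hypergraphs are not covered here.

## References

[1] S. Cui, L. Wang, H. Jardón-Kojakhmetov, K. H. Johansson, and M. Cao, "Markov chains and random walks with memory on hypergraphs: A tensor-based approach," arXiv:2604.06895, 2026.

[2] I. Scholtes, N. Wider, R. Pfitzner, A. Garas, C. J. Tessone, and F. Schweitzer, "Causality-driven slow-down and speed-up of diffusion in non-Markovian temporal networks," *Nature Communications*, vol. 5, art. 5024, 2014.

[3] R. Lambiotte, V. Salnikov, and M. Rosvall, "Effect of memory on the dynamics of random walks on networks," *Journal of Complex Networks*, vol. 3, pp. 177–188, 2015.

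[4] L. Han, "Marginal stationary distributions and convergence rates of higher order Markov chains," arXiv:2607.12303, 2026.

[5] Y. Cai and Z. Li, "Relaxation times of hidden memory from solvable random walks to language-model agents," arXiv:2612.09719, 2026.

[6] V. L. Alev and L. C. Lau, "Improved analysis of higher order random walks and applications," in *Proc. STOC*, 2020, arXiv:2001.02827.

[7] P. E. Greenwood, I. W. McKeague, and W. Wefelmeyer, "Information bounds for Gibbs samplers," *Annals of Statistics*, vol. 26, pp. 2128–2156, 1998.

[8] A. Gaudillière and C. Landim, "A Dirichlet principle for non reversible Markov chains and some recurrence theorems," *Probability Theory and Related Fields*, vol. 158, pp. 55–89, 2014.

[9] A. Shamir, "How to share a secret," *Communications of the ACM*, vol. 22, pp. 612–613, 1979.

[10] A. N. Kolmogorov and Yu. A. Rozanov, "On strong mixing conditions for stationary Gaussian processes," *Theory of Probability and Its Applications*, vol. 5, pp. 204–208, 1960.
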